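\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\stmtname}{}
\newtheorem*{innerstmt}{\stmtname}
\newenvironment{stmt}[1]{\renewcommand{\stmtname}{#1}\begin{innerstmt}}{\end{innerstmt}}

\title{\bf A Short Proof of the Double Negative Control Moment Restriction and of a Corrected Bridge Function Bound in Test-Negative Design Studies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Test-negative design studies of vaccine effectiveness are open to both unmeasured confounding and selection bias. The double negative control method of Li, Shi, Miao and Tchetgen Tchetgen addresses these biases through two theorems. The first gives a moment restriction for a homogeneous causal risk ratio, assuming treatment-independent sampling, a negative control exposure and a treatment confounding bridge function. The second adds a negative control outcome and a bound $\delta$ on the infection risk, and states that the bridge function solves an observed-data equation up to a factor $(1-\delta)^{\pm3}$. In this paper, we treat both theorems with one conditional expectation identity, applied once to cases and once to controls. We prove the first theorem under its original assumptions. The second, as stated in the arXiv text, omits a condition that its proof uses and is false without it: among the uninfected, selection must be independent of vaccination given the confounders and the negative control outcome. Under this condition we prove it with the better factor $(1-\delta)^{\pm1}$, which is optimal. The same identity proves the odds ratio versions of both theorems under their original assumptions.
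\end{abstract}

\section{Introduction}

\subsection{Hidden bias in test-negative design studies}

A test-negative design (TND) study enrolls patients who are tested for an infection, and estimates vaccine effectiveness (VE) from the vaccination histories of those who test positive and negative \citep{jackson2013}. Unrecorded traits such as healthcare seeking behavior may influence vaccination, infection and testing together, so that confounding and selection bias are both present \citep{sullivan2016}.

\citet{li2022a}, hereafter LSMT, showed how a pair of negative control variables can be used in this setting. Their main identification result has two parts. Their Theorem~1 expresses the causal risk ratio through a treatment confounding bridge function, and their Theorem~2 gives an approximate equation for that function among the test-negative controls when infection is rare. Our statements about LSMT, and our numbering of assumptions and theorems, follow their arXiv text. We have not compared it with the journal version.

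The proofs of LSMT begin by conditioning on the selected cases or controls. This distorts the distribution of vaccination, and most of the work goes into undoing the distortion. Theorem~1 is reduced to an auxiliary proposition, which is proved by Bayes' rule (their Appendices A and C). Theorem~2 takes a four-part lemma, separate bounds on three probability ratios, and two chains of integrals over the latent confounder (their Appendix F).

We work instead in the target population, and regard being a selected case, or a selected control, as an outcome. The bridge weight then has conditional mean one, and each theorem comes from a single computation. We prove Theorem~1 exactly as LSMT state it. Their Theorem~2 cannot be proved as stated, because it has a counterexample (Example~1). Its proof uses a form of treatment-independent sampling, Assumption~$2^*$ below, that holds in their causal diagram but does not follow from their listed assumptions. With this condition in place of their Assumption~2, we prove their inequality and reduce its exponent from three to one.

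\subsection{Negative control methods and related arguments}

Negative controls are an established tool for detecting confounding \citep{lipsitch2010}, and \citet{miao2018} gave conditions under which a pair of them identifies a causal effect. Treatment confounding bridge functions are due to \citet{cui2020} and \citet{deaner2018}. Our Lemma~1 is the elementary calculation behind proximal inverse probability weighting, and we do not claim it as new; see \citet{cui2020} and \citet[Lemma 2]{kallus2021}. \citet[Corollary 4.5]{schott2026} uses such weighting, without selection, to recover an interventional distribution that retains the negative control outcome. The mean-one form of the bridge equation appears in the binary Example~1 of LSMT.

Making care seeking part of the outcome is also familiar in TND studies with measured confounders \citep{schnitzer2022,liu2026}. \citet{li2022b} developed the odds ratio results of LSMT further, and assume directly the joint independence \eqref{eq:joint} that we derive below. The contribution of the present paper is the short derivation obtained from these ingredients, together with the correction and the optimal constants in Theorem~2.

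\subsection{Outline}

Section~\ref{sec:prelim} gives the notation and the weighting identity. We apply it to cases in Section~\ref{sec:cases} and to controls in Section~\ref{sec:controls}. Sections~\ref{sec:mod} and \ref{sec:or} cover effect modification and treatment-induced selection, and Section~\ref{sec:disc} is a discussion. The proofs are in the appendices.

\section{Method}

\subsection{Preliminary: weighting in the target population}\label{sec:prelim}

Let $A$, $Y$ and $S$ be binary indicators of vaccination, infection and selection into the study. Write $L=(U,X)$ for the unmeasured and measured confounders, $Z$ for the negative control exposure (NCE), and $W$ for the negative control outcome (NCO). Probabilities refer to the target population. Selected cases are indicated by $YS$ and selected controls by
\[
C=(1-Y)S.
\]
Let $Y(a)$ be the potential infection outcome under vaccination status $a\in\{0,1\}$.

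\begin{stmt}{Assumption 1}[Identification conditions]
For $a=0,1$: $Y=Y(a)$ when $A=a$; $A\indep Y(a)\mid L$; and $P(A=a\mid L)>0$.
\end{stmt}

For a real function $q$, which may take either sign, define the weight
\[
T_a=I(A=a)\,q(a,Z,X).
\]
Relations between conditional expectations hold almost surely. Expectations appearing in an assumption or a conclusion are understood to converge absolutely, and the events $S=1$ and $C=1$ have positive probability whenever we condition on them.

\begin{stmt}{Lemma 1}[Weighting identity]
Let $V$ be a random vector that includes $X$, with $P(A=a\mid V)>0$. If $F$ is binary and $Z\indep F\mid A,V$, then
\[
E[T_aF\mid V]=E[T_a\mid V]\,P(F=1\mid A=a,V).
\]
\end{stmt}

The proof is in Appendix~\ref{app:one}. We will take $(F,V)=(YS,L)$ for Theorem~1 and $(F,V)=(C,(W,L))$ for Theorem~2.

\subsection{Recovering the risk ratio from the cases}\label{sec:cases}

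The next four assumptions are those of LSMT.

\begin{stmt}{Assumption 2}[Treatment-independent sampling]
$S\indep A\mid Y,L$.
\end{stmt}

\begin{stmt}{Assumption 3}[Homogeneous risk ratio]
$P(Y=1\mid A=a,L)=e^{\beta_0a}g(L)$ for $a=0,1$ and some function $g$.
\end{stmt}

Under Assumptions 1 and 3, $e^{\beta_0}$ is the causal risk ratio $E[Y(1)]/E[Y(0)]$, and VE is $1-e^{\beta_0}$.

\begin{stmt}{Assumption 4}[NCE independence]
$Z\indep(Y,S)\mid A,L$.
\end{stmt}

\begin{stmt}{Assumption 5}[Treatment confounding bridge function]
There is a function $q$ with $E[q(a,Z,X)\mid A=a,L]=1/P(A=a\mid L)$ for $a=0,1$.
\end{stmt}

Assumption 5 presupposes $P(A=a\mid L)>0$. After multiplication by this probability it reads
\begin{equation}\label{eq:one}
E[T_a\mid L]=1.
\end{equation}

\begin{stmt}{Theorem 1}[Moment restriction; LSMT]
Under Assumptions 1--5,
\[
E\big[(-1)^{1-A}q(A,Z,X)\,Ye^{-\beta_0A}\mid S=1\big]=0.
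\]
\end{stmt}

We prove Theorem 1 in Appendix~\ref{app:one}. When $P(Y=1,S=1)>0$, the proof also gives the closed form $e^{\beta_0}=E[T_1Y\mid S=1]/E[T_0Y\mid S=1]$.

\subsection{Approximating the bridge equation among the controls}\label{sec:controls}

\subsubsection{Negative control outcome and the rare infection bound}

Equation \eqref{eq:one} conditions on the unobserved $U$. To obtain an observable counterpart, LSMT add the following assumptions.

\begin{stmt}{Assumption 6}[NCO independence]
(a) $W\indep A\mid L$; (b) $W\indep Z\mid A,L,Y$; (c) $S\indep Z\mid A,L,W,Y$.
\end{stmt}

\begin{stmt}{Assumption 7}[Rare infection]
$P(Y=1\mid A,W,L)\le\delta$ for a constant $0<\delta<1$.
\end{stmt}

Let $p_a=P(A=a\mid W,X,C=1)$. Their Theorem~2 asserts that, under Assumptions 2 and 4--7,
\begin{equation}\label{eq:old}
\frac{(1-\delta)^3}{p_a}<E[q(a,Z,X)\mid A=a,W,X,C=1]<\frac{1}{(1-\delta)^3p_a}.
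\end{equation}
In the proof of their Lemma 1(c), they equate $P(A=a\mid W,L,Y=0)$ with $P(A=a\mid W,L,Y=0,S=1)$. As $S$ is binary, this step is equivalent to the following condition.

\begin{stmt}{Assumption $2^*$}[Treatment-independent sampling of controls, given the NCO]
$S\indep A\mid W,L,Y=0$.
\end{stmt}

Assumption $2^*$ holds in the causal diagram for their method, their Figure 1(e), where $S$ has no children and its parents are among $Y$, $W$ and $L$. It also follows from Assumption~2 whenever $S\indep W\mid A,Y,L$. To measure departures from it, put
\[
s_a=P(S=1\mid A=a,Y=0,W,L),\qquad \kappa_a=\frac{E[s_a\mid W,X]}{E[s_A\mid W,X]},
\]
where $s_A=As_1+(1-A)s_0$. Assumption $2^*$ says that $s_0=s_1$, in which case $\kappa_a=1$. Finally, let
\begin{equation}\label{eq:R}
R_a=E[T_a\mid W,X,C=1]=p_a\,E[q(a,Z,X)\mid A=a,W,X,C=1]
\end{equation}
be the mean weight among controls with given $(W,X)$.

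\begin{stmt}{Theorem 2}[Corrected and sharpened bridge function bound]
Under Assumptions 4--7, the following hold for $a=0,1$, almost surely among the controls.

(a) If Assumption $2^*$ holds, then $p_a>0$ and
\begin{equation}\label{eq:new}
\frac{1-\delta}{p_a}\le E[q(a,Z,X)\mid A=a,W,X,C=1]\le\frac{1}{(1-\delta)p_a}.
\end{equation}
In particular, the strict inequalities \eqref{eq:old} hold.

(b) With or without Assumption $2^*$, $(1-\delta)\kappa_a\le R_a\le\kappa_a/(1-\delta)$.
\end{stmt}

Part (a) says that $q$ nearly solves the observed-data equation $R_a=1$, which is the equation LSMT use for estimation. When vaccination has no effect within levels of $(W,L)$, it solves this equation exactly, whether or not infection is rare.

\begin{stmt}{Corollary 1}
Under Assumptions $2^*$ and 4--6, if $Y\indep A\mid W,L$, then $R_0=R_1=1$.
\end{stmt}

We prove Theorem 2 and Corollary 1 in Appendix~\ref{app:two}.

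\subsubsection{Need for a selection condition and optimality of the constants}

By Theorem 2(b), inequality \eqref{eq:old} forces $(1-\delta)^4<\kappa_a<(1-\delta)^{-4}$. So $\kappa_a$ must be close to one for \eqref{eq:old} to hold with small $\delta$. The first example shows that Assumptions 1--7 do not ensure this.

In both examples $U$, $X$ and $Z$ are constant, and $A$, $W$ and $B$ are independent Bernoulli variables with means $\epsilon\in(0,1)$, $1/2$ and $\delta$. Thus Assumptions 4--6 hold with $q=1/P(A=a)$. We take $Y=Y(A)$ with $Y(a)\le B$ a function of $(W,B)$, so Assumptions 1 and 7 hold as well.

\begin{stmt}{Example 1}[Failure of \eqref{eq:old} under Assumptions 1--7]
Let $\epsilon=1/2$ and $Y(0)=Y(1)=B$. Given $(A,W,B)$, select a subject with probability $3/4$ if $A=W$ and $1/4$ otherwise. Then $P(S=1\mid A,Y)=1/2$, which gives Assumption~2, and Assumption~3 holds with $\beta_0=0$. However, $R_1=2p_1$ equals $3/2$ when $W=1$ and $1/2$ when $W=0$. For $\delta\le0.1$, \eqref{eq:old} would require $0.72<R_1<1.38$. Both of its inequalities therefore fail, however rare the infection.
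\end{stmt}

\begin{stmt}{Example 2}[Optimality of \eqref{eq:new}]
Let $S=1$ and $Y(a)=B\,I(a\ne W)$. Assumptions 2 and $2^*$ are immediate, and $P(Y=1\mid A)=\delta/2$ gives Assumption~3. Here $R_1=P(Y=0\mid A=1,W)/P(Y=0\mid W)$, so
\[
R_1=\frac{1-\delta}{1-\delta\epsilon}\ \text{ when }W=0,\qquad
R_1=\frac{1}{1-\delta(1-\epsilon)}\ \text{ when }W=1.
\]
As $\epsilon\to0$ these tend to $1-\delta$ and $1/(1-\delta)$. Hence neither constant in \eqref{eq:new} can be replaced by a better one depending only on $\delta$.
\end{stmt}

Example 2 also has $Y\indep A\mid L$ and $R_1\neq1$. The null hypothesis in our Corollary~1 therefore cannot be replaced by $Y\indep A\mid L$, the one used in Corollary~1 of LSMT.

\subsection{Allowing effect modification by measured confounders}\label{sec:mod}

The proof of Theorem 1 is carried out within each stratum of $L$, so it applies unchanged when the risk ratio depends on $X$.

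\begin{stmt}{Corollary 2}
Under Assumptions 1, 2, 4 and 5, if $P(Y=1\mid A=a,L)=e^{\beta_0(X)a}g(L)$ for $a=0,1$, then
\[
E\big[c(X)(-1)^{1-A}q(A,Z,X)\,Ye^{-\beta_0(X)A}\mid S=1\big]=0
\]
for every function $c$ for which the expectation converges absolutely.
\end{stmt}

With $c=1$ this is Theorem 4 of LSMT. The factor $Y$ is missing from their printed statement but is present in the estimating function $\tilde G_i$ of their Appendix K.

\subsection{Recovering the odds ratio under treatment-induced selection}\label{sec:or}

To let vaccination affect selection, LSMT move to the odds ratio scale and use the following assumptions. All ratios in them are understood to be finite and positive.

\begin{stmt}{Assumption $2'$}
For some function $h$ and $a=0,1$,
\[
P(S=1\mid A=a,Y=1,L)/P(S=1\mid A=a,Y=0,L)=e^{h(L)}.
\]
\end{stmt}

\begin{stmt}{Assumption $3'$}
For some function $o$ and $a=0,1$,
\[
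P(Y=1\mid A=a,L)/P(Y=0\mid A=a,L)=e^{\beta_0'a}o(L).
\]
\end{stmt}

\begin{stmt}{Assumption $5'$}
There is a function $\tilde q$ with $E[\tilde q(a,Z,X)\mid A=a,L]=1/P(A=a\mid L,C=1)$ for $a=0,1$.
\end{stmt}

\begin{stmt}{Theorem $1'$}[LSMT]
Under Assumptions 1, $2'$, $3'$, 4 and $5'$,
\[
E\big[(-1)^{1-A}\tilde q(A,Z,X)\,Ye^{-\beta_0'A}\mid S=1\big]=0.
\]
\end{stmt}

With a different condition on the NCO, the function $\tilde q$ solves the observed-data equation exactly.

\begin{stmt}{Assumption $6'$}
$W\indep(A,Z,S)\mid L,Y$.
\end{stmt}

\begin{stmt}{Theorem $2'$}[LSMT]
Under Assumptions 4, $5'$ and $6'$, for $a=0,1$,
\[
E[\tilde q(a,Z,X)\mid A=a,W,X,C=1]=1/p_a.
\]
\end{stmt}

Both theorems are proved in Appendix~\ref{app:or}. The proof does not need the odds ratio factorization of \citet{chen2003}, on which the original proof of Theorem $1'$ relies.

\section{Discussion}\label{sec:disc}

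In this article, we have shown that the two identification theorems of LSMT come from the same calculation. Weighting by $T_a$ recovers the probability that a subject with $A=a$ in a given stratum is a selected case, or a selected control. Under the assumptions of Theorem~1, the first probability depends on $a$ only through $e^{\beta_0a}$. Under those of Theorem~2(a), the second depends on $a$ only through the probability of escaping infection, which lies in $[1-\delta,1]$. Only one ratio has to be bounded, and this is why the exponent is one. The second calculation is made within strata of $(W,L)$, and this is why the sampling assumption has to condition on $W$.

Our results concern the identifying equations only. Theorem 2 bounds the error with which $q$ solves the observed-data equation. To bound the bias of the resulting estimator, LSMT impose a further stability condition (their Appendix I), and for its asymptotic distribution they apply standard estimating equation theory (their Theorem~3). We have not revisited those two steps.

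\appendix

\section{Proof of Lemma 1, Theorem 1 and Corollary 2}\label{app:one}

The weight $T_a$ is a function of $(A,Z,V)$ that vanishes unless $A=a$. Since $Z\indep F\mid A,V$,
\[
E[T_aF\mid A,Z,V]=T_a\,P(F=1\mid A=a,V).
\]
Taking expectations given $V$ proves Lemma 1.

By Assumption 4, the lemma applies with $F=YS$ and $V=L$. Hence
\begin{equation}\label{eq:cases}
E[T_aYS\mid L]\stackrel{\eqref{eq:one}}{=}P(Y=1,S=1\mid A=a,L)\stackrel{\text{A.2, A.3}}{=}e^{\beta_0a}g(L)P(S=1\mid Y=1,L),
\end{equation}
where the right side is zero if $g(L)=0$. It follows that
\[
S(-1)^{1-A}q(A,Z,X)Ye^{-\beta_0A}=e^{-\beta_0}T_1YS-T_0YS
\]
has mean zero given $L$. Taking expectations and dividing by $P(S=1)$ proves Theorem 1. \qed

\medskip
If $P(Y=1,S=1)>0$, then \eqref{eq:cases} gives $E[T_0YS]>0$, and the closed form follows. For Corollary~2, read $\beta_0(X)$ for $\beta_0$ and multiply by $c(X)$ before taking the last expectation.

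\section{Proof of Theorem 2 and Corollary 1}\label{app:two}

We use the chain rule for conditional independence \citep{dawid1979}: $D\indep(D_1,D_2)\mid G$ if and only if $D\indep D_1\mid G$ and $D\indep D_2\mid G,D_1$. Assumptions 4, 6(b) and 6(c), in that order, give
\begin{equation}\label{eq:joint}
Z\indep(Y,W,S)\mid A,L.
\end{equation}
Put $V=(W,L)$. From \eqref{eq:joint} we have $Z\indep C\mid A,V$ and $W\indep Z\mid A,L$. The latter and Assumption~6(a) give $W\indep(A,Z)\mid L$, so that $P(A=a\mid V)>0$ and $E[T_a\mid V]=E[T_a\mid L]=1$. By Lemma~1,
\begin{equation}\label{eq:controls}
E[T_aC\mid V]=P(C=1\mid A=a,V).
\end{equation}
The right side equals $s_aP(Y=0\mid A=a,V)$, for both values of $a$. Assumption 7 therefore yields
\[
(1-\delta)s_a\le E[T_aC\mid V]\le s_a,\qquad (1-\delta)s_A\le E[C\mid A,V]\le s_A.
\]
Take expectations given $(W,X)$ and divide, noting that $E[C\mid W,X]>0$ almost surely among the controls:
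\[
(1-\delta)\kappa_a\le\frac{E[T_aC\mid W,X]}{E[C\mid W,X]}=R_a\le\frac{\kappa_a}{1-\delta}.
\]
This is part (b). Under Assumption $2^*$ we have $\kappa_a=1$. Then $R_a>0$, so $p_a>0$ by \eqref{eq:R}, and dividing by $p_a$ gives part (a). \qed

\medskip
Equation \eqref{eq:controls} did not use Assumption 7. Under the conditions of Corollary~1 its right side does not depend on $a$, and so equals $E[C\mid V]$. Taking expectations given $(W,X)$ gives $R_a=1$. \qed

\section{Proof of Theorems $1'$ and $2'$}\label{app:or}

Let $\tilde T_a=I(A=a)\tilde q(a,Z,X)$. Then
\begin{equation}\label{eq:tilde}
E[\tilde T_a\mid L,C=1]\stackrel{\text{A.4}}{=}P(A=a\mid L,C=1)\,E[\tilde q(a,Z,X)\mid A=a,L]\stackrel{\text{A.5}'}{=}1.
\end{equation}
Multiplying the equations in Assumptions $2'$ and $3'$ gives
\[
P(YS=1\mid A=a,L)=e^{\beta_0'a}\rho(L)P(C=1\mid A=a,L),\qquad \rho=e^ho.
\]
By Lemma 1 with $V=L$, applied to $F=YS$ and to $F=C$,
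\[
e^{-\beta_0'a}E[\tilde T_aYS\mid L]=\rho(L)E[\tilde T_aC\mid L]\stackrel{\eqref{eq:tilde}}{=}\rho(L)E[C\mid L].
\]
The right side does not depend on $a$. Hence $e^{-\beta_0'}\tilde T_1YS-\tilde T_0YS$ has mean zero, which proves Theorem $1'$.

Assumption $6'$ implies $W\indep(A,Z)\mid L,Y,S$. By \eqref{eq:tilde}, therefore, $E[\tilde T_a\mid W,L,C=1]=1$, and averaging over $U$ gives $E[\tilde T_a\mid W,X,C=1]=1$. By \eqref{eq:R} with $\tilde q$ in place of $q$, this is Theorem~$2'$. \qed

\end{document}
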